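# Ramps or steps? The large-fidelity limit of one-dimensional regularization with power-type nonlinear total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-dimensional Rudin–Osher–Fatemi-type functionals are considered, with a power-type nonlinear total variation and a power of an $L^p$ norm, $1\le p<\infty$, as fidelity. For minimizers different from the input, the absolutely continuous, jump and Cantor parts of the derivative are followed separately as the fidelity parameter diverges. Their limits are governed by the local dimension of the derivative of the input. Below an explicit threshold the input is rendered by jumps, above a second one by absolutely continuous ramps, and strictly in between its Cantor part survives. The two thresholds coincide in an explicit range of exponents. Under further restrictions on the exponents, it is shown that at the critical dimension the outcome depends on the contrast of the input, and that for a typical continuous monotone input the limits do not exist.

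## 1 Introduction

Total variation regularization [ROF92] allows a signal to contain both gradual transitions and edges. Lussardi, Morandotti and Stra [LMS26] recently studied a one-dimensional variant which prices the two differently. Given $I=(0,1)$, an input $g\in BV(I)$, $\lambda,\gamma>0$ and $p\in[1,\infty)$, it reads
$$F_\lambda(u)=TV_{\phi,\theta}(u)+\lambda\|u-g\|_p^\gamma,\qquad TV_{\phi,\theta}(u)=\int_I\phi(|u'|)\,dx+|D^cu|(I)+\sum_{x\in J_u}\theta(|[u](x)|),$$
with $\phi$ convex, $\theta$ concave and $\phi'(\infty)=\theta'(0)=1$. They ask when $g$ is itself a minimizer, and show that the Cantor function never is if $\gamma\ge1$.

The minimizers $u_\lambda$ nevertheless converge to $g$ as $\lambda\to\infty$. They can imitate a Cantor part by steep ramps or by small steps, and to first order these cost the same. We therefore ask:

- **Q1:** What are the separate limits of $D^au_\lambda$, $D^cu_\lambda$ and $D^ju_\lambda$? In particular, is the Cantor function rendered by ramps or by steps?
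- **Q2:** Do these limits always exist?

Convergence to $g$ says nothing by itself, since any finite measure is the limit of $D^au_k$ for some sequence $u_k\to g$. This is the approximation theorem for measure structured deformations [KKMZ24, Theorem 2.3].

The closest results we know concern quadratic fidelity and at most one nonlinearity. For the linear total variation, $|Du_\lambda|\le|Dg|$ as measures [BCNO11, BF12], so no part of the derivative changes type. For $\theta=\mathrm{Id}$, Grochulska and Łasica [GŁ22] prove $|D^su_\lambda|\le|D^sg|$, so steps are never created. For $\phi=\mathrm{Id}$, a quantitatively subadditive $\theta$ and continuous $g$, Giga, Kubo, Kuroda, Okamoto and Sakakibara [GKKOS24] prove that minimizers are piecewise constant, so there are only steps; see also [GKKS26].

When both nonlinearities are present they compete, and the input decides the outcome. We assume $1-\phi'(t)\asymp t^{-\alpha}$ at infinity and $1-\theta'(t)\asymp t^\beta$ at zero. An optimal transition which combines a slope $s$ and a jump $h$ satisfies $\phi'(s)=\theta'(h)$ [LMS26, §4.1]. Setting $s=h/r$ suggests that ramps and steps are in balance on an interval of length $r$ when $h\asymp r^{d_*}$, where
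$$d_*=\frac{\alpha}{\alpha+\beta}.$$
We prove that $d_*$ is indeed the critical local dimension of $|Dg|$ when $1/\alpha+p/\beta\ge1$. This includes every $p$ if $\beta=1$. Otherwise $d_*$ splits into two thresholds.

The proofs combine the first variation with a competitor that collapses a steep part of $u$ into a jump. Both devices are familiar from cohesive fracture [BDG99, DG08]. The resulting estimates are summed over the gaps of a compact set, using the link between gap lengths and dimension that goes back to [BT54].

Section 2 collects the tools. Section 3 addresses Q1 away from the thresholds, and Section 4 treats the critical dimension and Q2.

### 1.1 Main results and open questions

All results are under Assumption 2.1 and concern minimizers different from $g$. The latter condition is automatic if $\gamma>1$ and $g$ is not constant.

- **Classification.** Theorem 3.8 holds for every $g\in BV(I)$, $p\in[1,\infty)$ and $\gamma>0$. It gives explicit thresholds $d_0\le d_1$ such that the part of $Dg$ of local dimension below $d_0$ is rendered by jumps and the part above $d_1$ by ramps. The part strictly in between remains a Cantor part.
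- **The Cantor function.** The two pairs $(\phi,\theta)$ in the numerical examples of [LMS26] have $d_*=1/2$ and $d_*=2/3$, on opposite sides of $\log2/\log3$. For $\gamma\ge1$, the first renders the Cantor function by ramps and the second by steps (Corollary 3.9).
- **Critical dimension.** If $1/\alpha+p/\beta>1$ and $\gamma\le p$, Theorem 4.1 refines dimension to density. A self-similar input of dimension $d_*$ gives ramps at low contrast and a mixture dominated by steps at high contrast.
- **Non-convergence.** If $1/\alpha+1/\beta>1$ and $\gamma=p>1$, a Baire-typical continuous monotone input is rendered by ramps along one sequence of parameters and by steps along another (Theorem 4.3).

We leave open the exact proportion of ramps and steps at the critical dimension, the full behavior at the thresholds when $1/\alpha+p/\beta\le1$, and the case $p=\infty$.

## 2 Preliminaries

### 2.1 Definitions and basic properties

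**Assumption 2.1.** The functions $\phi,\theta\in C^1([0,\infty))$ are strictly increasing and vanish at $0$, $\phi$ is convex and $\theta$ is concave. For some $\alpha,\beta>0$ and $c_0\in(0,1)$,
$$c_0t^{-\alpha}\le1-\phi'(t)\le c_0^{-1}t^{-\alpha}\quad(t\ge1),\qquad c_0t^\beta\le1-\theta'(t)\le c_0^{-1}t^\beta\quad(0\le t\le1).$$

This assumption is in force throughout. Unless stated otherwise, constants $c,C>0$ depend only on $\phi,\theta,p$. Suprema and infima of functions are essential. We write $B_r(x)=(x-r,x+r)\cap I$ and $K_\delta=\{x\in I:\operatorname{dist}(x,K)<\delta\}$.

We use three facts from [AFP00]:

- $TV_{\phi,\theta}$ is sequentially weakly\* lower semicontinuous in $BV$ (Theorem 5.4).
- For $w\in BV(I)$, the measure $|D^cw|$ vanishes on the set of continuity points where $w=0$ (Proposition 3.92).
- If $\nu$ is a finite positive measure and $Z$ is Borel, then $\nu(Z\cap B_r(x))/\nu(B_r(x))\to1$ as $r\to0$ for $\nu$-a.e. $x\in Z$ (Theorem 2.22).

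By truncation and the first fact, minimizers exist and take values in $[\inf g,\sup g]$. If $\gamma>1$ and $g$ is not constant, then $g$ is not a minimizer, because $\varepsilon\mapsto F_\lambda((1-\varepsilon)g)$ has negative derivative at $0$.

**Definition 2.2.** Let $\mu=|Dg|$. The *lower and upper local dimensions* $\underline d(x),\overline d(x)$ are the lower and upper limits of $\log\mu(B_r(x))/\log r$ as $r\to0$. The *lower and upper densities* $\underline\Theta(x),\overline\Theta(x)$ are those of $\mu(B_r(x))/r^{d_*}$. The *thresholds* are
$$d_0=\frac1{\max\{1/d_*,\ \beta-p+1\}},\qquad d_1=\max\Big\{d_*,\ \frac{\alpha-1}{\alpha+p-1}\Big\}.$$

Thus $d_0=d_*=d_1$ if $1/\alpha+p/\beta\ge1$, and $0<d_0<d_*<d_1<1$ otherwise. The local dimension is $0$ on $J_g$ and is $1$ at $|D^ag|$-a.e. point.

### 2.2 Technical results

Given a minimizer $u\ne g$, we set
$$w=u-g,\qquad\Lambda=\lambda\gamma\|w\|_p^{\gamma-p}.$$

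**Lemma 2.3.** *For every minimizer $u\neq g$ there is a Lipschitz function $\sigma:[0,1]\to[-1,1]$ with $\sigma(0)=\sigma(1)=0$ such that:*

*(i) $|\sigma'|\le\Lambda|w|^{p-1}$ a.e. (with $0^0=1$), and $\sigma'=\Lambda|w|^{p-1}\operatorname{sign}w$ a.e. on $\{w\ne0\}$;*

*(ii) $\sigma\in\partial(\phi\circ|\cdot|)(u')$ a.e.;*

*(iii) $\sigma=\theta'(|[u]|)\operatorname{sign}[u]$ on $J_u$, and $\sigma D^cu=|D^cu|$.*

*Proof.* Let $T(v)$ and $N(v)$ be the one-sided derivatives of $TV_{\phi,\theta}$ and of the fidelity term at $u$ in the direction $v\in BV(I)$. They exist by dominated convergence. They are sublinear in $v$, because the directional derivatives of $\phi\circ|\cdot|$, $\theta\circ|\cdot|$, $|\cdot|$ and $|\cdot|^p$ are. Explicitly,
$$N(v)=\Lambda\int_{\{w\ne0\}}|w|^{p-1}\operatorname{sign}(w)\,v\,dx+\delta_{p,1}\Lambda\int_{\{w=0\}}|v|\,dx.$$
Minimality gives $-T\le N$, so the Hahn–Banach sandwich theorem yields a linear $L$ with $-T\le L\le N$. Since $N$ is continuous in $L^1$, we have $L(v)=\int fv\,dx$ with $f$ bounded, and $L\le N$ gives $f$ the properties required of $\sigma'$ in (i).

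Constant $v$ show that $\int f\,dx=0$. Setting $\sigma(x)=\int_0^xf$ and integrating by parts, we get $\int\sigma\,dDv\le T(v)$. The choices $Dv=\pm\delta_x$ give $|\sigma|\le1$ and the condition on $J_u$. Absolutely continuous $Dv$ give (ii), and $Dv=-D^cu$ gives the last identity. ∎

Consequently $|Du|(\{\sigma=0\})=0$. The function $u$ is non-decreasing on intervals where $\sigma>0$ and non-increasing on those where $\sigma<0$. By (ii), for $0<\tau<c_0$,
$$|u'|\ge(c_0/\tau)^{1/\alpha}\quad\text{a.e. on }\{|\sigma|\ge1-\tau\}.\tag{1}$$
We freely use the symmetries $(u,g,\sigma)\mapsto(-u,-g,-\sigma)$ and $(u,g,\sigma)(x)\mapsto(u,g,-\sigma)(1-x)$.

**Lemma 2.4.** *Let $u\ne g$ be a minimizer, $t\in[0,1)$, and $W$ a component of $\{|\sigma|>t\}$. Then $|Du|(W)\le\mu(W)$ and $|w|\le2\mu(W)$ a.e. in $W$. In particular, $|Du|(I)\le\mu(I)$.*

*Proof.* We may suppose $\sigma>t$ in $W=(x_1,x_2)$. Since $\sigma(x_1)=\sigma(x_2)=t$, Lemma 2.3(i) forces $w^+(x_1)\ge0\ge w^-(x_2)$. Hence $|Du|(W)=Du(W)\le Dg(W)$, and $|w|\le|Dw|(W)\le2\mu(W)$. For the last claim, sum over the components with $t=0$. ∎

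We now introduce the competitors. Let $Q=(x_1,x_2)\subseteq I$. Let $\eta$ be the restriction to $Q$ either of $(u'-s)_+\,dx$ with $s\ge1$, or of $(D^cu)_+$, in which case we put $s=\infty$. Define $v_1=v_2=u$ outside $Q$ and
$$v_1(x)=u(x)-\eta((x_1,x)),\qquad v_2(x)=u(x)+\eta((x,x_2))\qquad(x\in Q).$$
With $m=\eta(Q)$ we have $u-m\le v_1\le u\le v_2\le u+m$. Removing $\eta$ saves at least $\phi'(s)m$. The jump added at one endpoint costs at most $\theta(m)$, by subadditivity. Therefore
$$TV_{\phi,\theta}(u)-TV_{\phi,\theta}(v_i)\ge m\big(c\min\{m,1\}^\beta-Cs^{-\alpha}\big),\qquad i=1,2.\tag{2}$$

**Lemma 2.5.** *Let $\gamma\le p$ and let $u\ne g$ be a minimizer. If $Q$ is an open interval with $(|Du|+\mu)(Q)\le H$ and $s\ge1$, then*
$$\min\Big\{1,\int_Q(|u'|-s)_+\,dx\Big\}^\beta\le C\big(s^{-\alpha}+\Lambda H^{p-1}|Q|\big).$$

*Proof.* By symmetry it suffices to bound $m=\int_Q(u'-s)_+\,dx\le H$. If $w\ge H$ a.e. in $Q$, then $v_1$ does not increase the fidelity. If $w\le-H$ a.e. in $Q$, the same holds for $v_2$.

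Otherwise $|w|\le2H$ in $Q$, because $|Dw|(Q)\le H$. By concavity of $t\mapsto t^{\gamma/p}$, passing to $v_1$ then increases the fidelity term by at most $\Lambda(3H)^{p-1}m|Q|$. In each case (2) and minimality give the claim. ∎

Below, weak\* convergence of measures is tested against $C([0,1])$.

**Proposition 2.6.** *Let $\lambda_k\to\infty$ and let $u_k\ne g$ minimize $F_{\lambda_k}$. Then $u_k\to g$ in $L^p$ and $\inf_k\Lambda_k>0$. If $\gamma\le p$, then $\Lambda_k\to\infty$. Moreover, along a subsequence,*
$$D^iu_k\overset*\rightharpoonup\rho^iDg,\qquad|D^iu_k|\overset*\rightharpoonup\rho^i\mu,\qquad i\in\{a,c,j\},\tag{3}$$
*for Borel functions $\rho^i:I\to[0,1]$ with $\rho^a+\rho^c+\rho^j=1$.*

*Proof.* From $\lambda_k\|w_k\|_p^\gamma\le TV_{\phi,\theta}(g)$ we get $w_k\to0$ in $L^p$. If $\gamma\le p$, it follows that $\Lambda_k\to\infty$.

For large $k$ we have $\max|\sigma_k|\le\Lambda_k$. Suppose that $\Lambda_k\to0$ along a subsequence. By Lemma 2.3, $\|u_k'\|_\infty\to0$ and eventually $D^cu_k=0$. Eventually there are no jumps either, since $\theta'(|[u_k]|)\ge\theta'(\mu(I))>0$. So $g$ is constant, and then it is the only minimizer, a contradiction.

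By Lemma 2.4, along a subsequence $D^iu_k$ and $|D^iu_k|$ converge to measures $\xi^i$ and $\nu^i$, with $\sum\nu^i([0,1])\le\mu(I)$. Since $\sum\xi^i=Dg$ in $I$,
$$\mu\le\Big|\sum\xi^i\Big|\le\sum|\xi^i|\le\sum\nu^i.$$
Comparing total masses, all of these are equalities, which gives (3). ∎

We call a sequence as in Proposition 2.6 which satisfies (3) a *regularizing sequence*. For such a sequence and every compact $K\subset I$,
$$\lim_{\delta\to0}\ \limsup_{k\to\infty}|D^iu_k|(K_\delta)=\int_K\rho^i\,d\mu.\tag{4}$$

## 3 Non-critical dimensions

We find in turn where ramps, jumps and Cantor parts cannot occur, and obtain the classification by elimination. In this section $u\ne g$ is a minimizer, $(u_k)$ is a regularizing sequence, and $\gamma>0$ is arbitrary.

### 3.1 Where there are no ramps

An open interval $J\subseteq I$ is *detached* if $\sigma\ne0$ in $J$ and either $u>\sup_Jg$ a.e. in $J$ or $u<\inf_Jg$ a.e. in $J$.

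**Lemma 3.1.** *If $J$ is detached and $s\ge1$, then*
$$m_J(s):=\int_{J\cap\{s\le|u'|<2s\}}|u'|\,dx\le C\min\big\{s^{-\alpha/\beta},\ \Lambda^{-1/p}s^{-(\alpha-1)/p}\big\}.$$

*Proof.* By symmetry, suppose $\sigma>0$ and $u>\sup_Jg$ in $J=(x_1,x_2)$. Then $u$ is non-decreasing and $\sigma$ is increasing in $J$.

For $s\ge2$, take $\eta=(u'-s/2)_+\,dx$ on $Q=J$. In $J$ we have $u\ge v_1\ge u^+(x_1)\ge g$, so the fidelity does not increase. By (2), $\eta(J)\le Cs^{-\alpha/\beta}$ once $s$ exceeds a constant $s_0$. Since $m_J(s)\le2\eta(J)$, this is the first bound. For $s\le s_0$ it follows from $m_J(s)\le2s_0$.

For the second bound, let $E=J\cap\{s\le u'<2s\}$ and $V(x)=\int_{E\cap(x_1,x)}u'$. Then $w\ge V$ in $J$, and $\phi'(s)\le\sigma\le1$ a.e. in $E$. Hence
$$\frac\Lambda p\,m_J(s)^p=\int_E\Lambda V^{p-1}u'\,dx\le2s\int_E\sigma'\,dx\le2s(1-\phi'(s))\le Cs^{1-\alpha}.\qquad∎$$

**Lemma 3.2.** *Let $t\in[0,1]$ be such that $q=(1-t)\alpha/\beta+t(\alpha-1)/p>0$. Set $e=q/(1+q)$ and $A=\Lambda^{-t/p}$. For every open interval $G\subseteq I$,*
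$$|D^au|(G)\le\mu(G)+|G|+C_tA^{1-e}|G|^e.$$

*Proof.* For $J$ detached, a weighted geometric mean of the bounds in Lemma 3.1 gives $m_J(s)\le CAs^{-q}$. Summing over dyadic slopes, $\int_J|u'|\le s|J|+C_tAs^{-q}$ for all $s\ge1$. The choice $s=\max\{1,(A/|J|)^{1-e}\}$ gives
$$\int_J|u'|\,dx\le|J|+C_tA^{1-e}|J|^e.$$

All but at most two components $W$ of $G\cap\{\sigma\ne0\}$ are components of $\{\sigma\ne0\}$, and Lemma 2.4 applies to them. On an exceptional $W$ the function $u$ is monotone. So $W$ splits, up to endpoints, into at most two detached intervals and an interval on which $\inf_Wg\le u\le\sup_Wg$. The last one contributes at most $\mu(W)$. Summing the contributions proves the lemma. ∎

We shall apply this to the gaps of a compact set $K\subset I$. Suppose that $\delta<\operatorname{dist}(K,\partial I)$, $0<d<1$ and
$$\mu(B_r(y))\ge Mr^d\qquad\text{for all }y\in K,\ 0<r\le\delta.\tag{5}$$
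For $r\le\delta$, a subset of $K$ with mutual distances at least $2r$ has at most $\mu(K_\delta)/(Mr^d)$ points. In particular $|K|=0$. Each component $G$ of $K_\delta\setminus K$ has length at most $2\delta$ and an endpoint in $K$. Counting left and right endpoints separately,
$$\#\{G:|G|\ge2r\}\le\frac{2\mu(K_\delta)}{Mr^d}.\tag{6}$$

**Proposition 3.3.** *We have $\rho^a=0$ $\mu$-a.e. on $\{\overline d<d_1\}$.*

*Proof.* By countable decomposition and inner regularity, it suffices to treat compact sets $K$ satisfying (5) for all small $\delta$, with $M=1$ and some $d\in(0,d_1)$. In Lemma 3.2 choose $t\in\{0,1\}$ such that $q=\max\{\alpha/\beta,(\alpha-1)/p\}$. Then $e=d_1$.

Grouping the components dyadically by length, (6) gives $\sum_G|G|^{d_1}=O(\delta^{d_1-d})$. Since $\inf_k\Lambda_k>0$ and $|K|=0$, we obtain, uniformly in $k$,
$$|D^au_k|(K_\delta)\le\mu(K_\delta\setminus K)+|K_\delta|+O(\delta^{d_1-d}).$$
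The right-hand side tends to $0$ with $\delta$, and (4) concludes. ∎

### 3.2 Where there are no jumps

The next lemma says that small jumps of $u$ must be paid for by nearby variation of $g$.

**Lemma 3.4.** *There are constants $h_0,C_1>0$ with the following property. Set*
$$R(h)=C_1\min\{h^{1/d_*},\ h^{\beta-p+1}/\Lambda\}.$$
*Let $G\subseteq I$ be an open interval. The jumps $x$ of $u$ whose height $h=|[u](x)|$ satisfies $h\le h_0$ and $B_{R(h)}(x)\subseteq G$ have total height at most $5\mu(G)$.*

*Proof.* Choose $h_0$ with $h_0^\beta<c_0^2$. Let $x$ be such a jump, say with $[u](x)=h>0$, and let $R=R(h)$. We claim that $u^+(x)\le\sup_Gg+h/4$.

Suppose not, and let $J=(x,y)$ be the largest interval in $B_R(x)$ starting at $x$ on which $\sigma>0$. There $u$ is non-decreasing, so $J$ is detached and $\sigma'\ge\Lambda(h/4)^{p-1}$. Thus $\sigma(y)>0$. Since $\sigma(1)=0$, maximality gives $y=x+R$. From $\sigma(x)=\theta'(h)$ and $\sigma\le1$ we infer
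$$\Lambda(h/4)^{p-1}R\le h^\beta/c_0.$$
Moreover, (1) gives $u'\ge s:=(c_0^2h^{-\beta})^{1/\alpha}>1$ a.e. in $J$. By Lemma 3.1,
$$sR\le\sum_{n\ge0}m_J(2^ns)\le Cs^{-\alpha/\beta},$$
that is, $R\le Ch^{1/d_*}$. These two bounds contradict the definition of $R$ if $C_1$ is large, which proves the claim.

Symmetrically, $u^-(x)\ge\inf_Gg-h/4$. So the middle half of the segment between $u^-(x)$ and $u^+(x)$ lies in $[\inf_Gg,\sup_Gg]$. On an interval of monotonicity of $u$ these middle halves are disjoint, and the corresponding heights add up to at most $2\mu(G)$. We use this on the at most two exceptional components of $G\cap\{\sigma\ne0\}$, and Lemma 2.4 on the others. ∎

Given a compact set $K$, call a jump $x$ of height $h$ *near* if $\operatorname{dist}(x,K)<R(h)$, and *far* otherwise.

**Lemma 3.5.** *Let $K\subset I$ be compact, let $d,M,r_0>0$, and suppose that $\mu(B_r(y))\le Mr^d$ for $y\in K$ and $r\le r_0$. Given $\varepsilon>0$, for all small $\delta$ and then all large $k$, the jumps of $u_k$ in $K_\delta$ satisfy the following:*

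*(i) each has height less than $\varepsilon$;*

*(ii) the far ones have total height at most $5\mu(K_{2\delta}\setminus K)$;*

*(iii) the height of each near one satisfies $h\le5M(2R(h))^d$.*

*Proof.* We may assume $\varepsilon\le h_0$ and $2C_1\varepsilon^{1/d_*}\le r_0$. Since $K$ contains no atoms of $\mu$, for small $\delta$ the set $\overline{K_\delta}$ contains no atom of mass at least $\varepsilon$. Then (i) follows from $|Du_k|\overset*\rightharpoonup\mu$.

For a far jump, $B_{R(h)}(x)$ lies in a component of $K_{2\delta}\setminus K$. Lemma 3.4 applied to these components gives (ii). For a near jump, $B_{R(h)}(x)\subseteq B_{2R(h)}(y)$ for some $y\in K$. Lemma 3.4 applied to the latter interval gives (iii). ∎

**Proposition 3.6.** *Let $c_*=\frac15(2C_1)^{-d_*}$. Then $\rho^j=0$ $\mu$-a.e. on $\{\underline d>d_0\}\cup\{\overline\Theta<c_*\}$.*

*Proof.* It suffices to consider $K$ as in Lemma 3.5, with either $M=1$ and $d>d_0$, or $M<c_*$ and $d=d_*$.

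In the first case, $R(h)=O(h^{1/d_0})$ uniformly in $k$, so (iii) is impossible for small $h$. In the second case, (iii) would give $h\le(M/c_*)h<h$. So for small $\varepsilon$ there are no near jumps, and (ii) and (4) conclude. ∎

### 3.3 Where there is no Cantor part

**Lemma 3.7.** *There is a Borel set $Z\subseteq\{u=g\}$ such that $D^cu=Dg\llcorner Z$ and $d_0\le\underline d\le\overline d\le d_1$ $\mu$-a.e. in $Z$. If $1/\alpha+p/\beta>1$, then $D^cu=0$.*

*Proof.* At $|D^cu|$-a.e. $x$, both $u$ and $g$ are continuous and $|\sigma(x)|=1$. At such a point $w(x)=0$, since otherwise $\sigma$ would be strictly monotone near an interior extremum. Let $Z$ be a Lebesgue-null Borel set of such points carrying $D^cu$. As $|D^cw|(Z)=0$, we get $D^cu=Du\llcorner Z=Dg\llcorner Z$.

By symmetry we consider only $(D^cu)_+$. It is the restriction of both $|Du|$ and $\mu$ to a Borel set. Hence, at $(D^cu)_+$-a.e. $x\in Z$, the quantities $(D^cu)_+(B_r(x))$ and $|Du|(B_r(x))$ are asymptotic to $h:=\mu(B_r(x))$ as $r\to0$, and $h\to0$. Fix such an $x$ and take $r$ small. In this proof, constants may also depend on $u,g,\lambda,\gamma$.

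In $B_r(x)$ we have $|w|\le3h$, hence $1-|\sigma|\le Ch^{p-1}r$. By (1),
$$2h\ge|Du|(B_r(x))\ge cr(h^{p-1}r)^{-1/\alpha}.$$
Next, use $v_1$ with $\eta=(D^cu)_+\llcorner B_r(x)$. It lowers $TV_{\phi,\theta}$ by at least $ch^{1+\beta}$. It raises the fidelity by at most $Ch^pr$, because $t\mapsto t^{\gamma/p}$ is Lipschitz near $\|w\|_p^p>0$. Altogether,
$$h^{\alpha+p-1}\ge cr^{\alpha-1},\qquad h^{\beta-p+1}\le Cr.\tag{7}$$
These imply $cr^{d_1}\le h\le Cr^{d_0}$, which gives the bounds on the dimensions.

Since $h\to0$, (7) also forces $\alpha>1$ and $\alpha+p-1\le(\alpha-1)(\beta-p+1)$. The latter inequality is $1/\alpha+p/\beta\le1$. ∎

### 3.4 The classification

**Theorem 3.8.** *Let Assumption 2.1 hold, and let $g\in BV(I)$, $p\in[1,\infty)$ and $\gamma>0$. Define*
$$S^j=\{\overline d<d_0\},\qquad S^c=\{d_0<\underline d\le\overline d<d_1\},\qquad S^a=\{\underline d>d_1\}.$$
*For every regularizing sequence, $\rho^i=1$ $\mu$-a.e. on $S^i$ for $i\in\{a,c,j\}$.*

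*If $\mu$ is concentrated on $S^j\cup S^c\cup S^a$, then every sequence of minimizers $u_k\ne g$ with $\lambda_k\to\infty$ satisfies*
$$D^ju_k\overset*\rightharpoonup Dg\llcorner S^j,\qquad D^au_k\overset*\rightharpoonup Dg\llcorner S^a,\qquad\big|D^cu_k-Dg\llcorner S^c\big|(I)\to0,$$
*and $|D^iu_k|(I)\to\mu(S^i)$ for each $i$.*

*Proof.* By Lemma 3.7, $|D^cu_k|\le\mu\llcorner\{d_0\le\underline d\le\overline d\le d_1\}$. So $\rho^c=0$ a.e. on $S^j\cup S^a$. Proposition 3.3 gives $\rho^a=0$ a.e. on $S^j\cup S^c$, and Proposition 3.6 gives $\rho^j=0$ a.e. on $S^c\cup S^a$. Since the three functions add up to $1$, the first claim follows.

Under the concentration hypothesis, the limits in (3) do not depend on the subsequence, so the whole sequence converges. Finally, $D^cu_k=Dg\llcorner Z_k$ with $\mu(Z_k\setminus S^c)=0$ and $\mu(Z_k)\to\mu(S^c)$. This gives convergence in norm. ∎

The two pairs used in [LMS26, §4.3.1] satisfy Assumption 2.1 with the following exponents.

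| | $\phi(t)$ | $\theta(t)$ | $\alpha$ | $\beta$ | $d_0=d_1$ |
|---|---|---|---|---|---|
| first pair | $t-\log(1+t)$ | $\log(1+t)$ | $1$ | $1$ | $1/2$ |
| second pair | $\sqrt{1+t^2}-1$ | $\sqrt{1+2t}-1$ | $2$ | $1$ | $2/3$ |

**Corollary 3.9.** *Let $g$ be the middle-thirds Cantor function, $p\in[1,\infty)$ and $\gamma\ge1$. Let $u_\lambda$ be any minimizers. For the first pair, $u_\lambda\in W^{1,1}(I)$ for all large $\lambda$. For the second pair, $u_\lambda\in SBV(I)$ and, as $\lambda\to\infty$,*
$$\int_I|u_\lambda'|\,dx\to0,\qquad\sum_{J_{u_\lambda}}|[u_\lambda]|\to1.$$

*Proof.* By [LMS26, §3.1], $g$ is not a minimizer of $F_\lambda$ whenever $\gamma>(1+\frac{\log3}{p\log2})^{-1}$. So $u_\lambda\ne g$, and $D^cu_\lambda=0$ by Lemma 3.7. On its support, $\mu$ has local dimension $d=\log2/\log3\in(1/2,2/3)$. Theorem 3.8 gives the claim for the second pair, and $|D^ju_\lambda|(I)\to0$ for the first.

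For the first pair, all jumps are therefore small when $\lambda$ is large. Since $g$ is $d$-Hölder, Lemma 3.4 shows that their heights satisfy $h\le5\mu(B_{R(h)}(x))\le Ch^{2d}$. As $2d>1$, there are none. ∎

## 4 Critical and oscillating inputs

Theorem 3.8 leaves out the points where the dimension equals a threshold or oscillates across it. This section shows that new behavior occurs for such inputs.

### 4.1 The critical dimension

**Theorem 4.1.** *Let Assumption 2.1 hold with $1/\alpha+p/\beta>1$, and let $0<\gamma\le p$. Set $\kappa=\frac12\min\{1,1/\beta,\alpha/\beta\}$. For every $g\in BV(I)$ and every regularizing sequence, $\rho^c=0$ and, $\mu$-a.e.:*

*(i) $\rho^a=1$ where $\overline\Theta<c_*$;*

*(ii) $\rho^a>0$ where $\overline\Theta<\infty$;*

*(iii) $\rho^a\le C\,\underline\Theta^{-\kappa}$. In particular, $\rho^j=1$ where $\underline\Theta=\infty$.*

*Proof.* Lemma 3.7 gives $\rho^c=0$, and Proposition 3.6 gives (i).

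We drop the index $k$. The hypothesis on the exponents says that $\omega:=1-(\beta-p+1)d_*>0$. Define the length, height and slope
$$\ell=\Lambda^{-1/\omega},\qquad\bar h=\ell^{d_*},\qquad\bar s=\bar h/\ell.$$
As $k\to\infty$ we have $\ell,\bar h\to0$ and $\bar s\to\infty$. Moreover,
$$\bar h^\beta=\bar s^{-\alpha}=\Lambda\bar h^{p-1}\ell.\tag{8}$$

*Proof of (ii).* Let $K\subset I$ be compact, with $\mu(B_r(y))\le Mr^{d_*}$ for all $y\in K$ and $r>0$. In this step constants may depend on $M$. Take $\delta$ small and $k$ large.

By Lemma 3.5(iii), a near jump in $K_\delta$ has $h^\omega\le C\Lambda^{-d_*}$, that is, $h\le C\bar h$. So at such a jump $1-|\sigma|\le\tau$, where $\tau$ is a fixed multiple of $\bar h^\beta$. Let $W$ be the component of $\{|\sigma|>1-2\tau\}$ containing it. By (1),
$$|D^au|(W)\ge c\bar s|W|.$$
In particular, $|W|<\delta$ and $W\subseteq K_{2\delta}$ for large $k$.

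By Lemma 2.4, the components $W$ which miss $K$ carry variation at most $\mu(K_{2\delta}\setminus K)$ in total. If $W$ meets $K$, then $\mu(W)\le M|W|^{d_*}$. Since $|\sigma|$ varies by at least $\tau$ on $\overline W$, Lemmas 2.3 and 2.4 give
$$\tau\le\Lambda(2M|W|^{d_*})^{p-1}|W|.$$
By (8) this means $|W|\ge c\ell$. Therefore
$$|D^au|(W)\ge c\ell^{d_*-1}|W|\ge c|W|^{d_*}\ge c\mu(W)\ge c|D^ju|(W).$$
Adding the far jumps, we find
$$|D^ju|(K_\delta)\le6\mu(K_{2\delta}\setminus K)+C|D^au|(K_{2\delta}).$$
By (4), $\int_K\rho^j\,d\mu\le C\int_K\rho^a\,d\mu$. The same holds for all compact subsets of $K$, so $\rho^a\ge1/(1+C)$ a.e. in $K$. Countably many such $K$ cover $\mu$-almost all of $\{\overline\Theta<\infty\}$.

*Proof of (iii).* Let $K$ satisfy (5) for all small $\delta$, with $d=d_*$ and $M\ge1$. Constants are now independent of $M$. Take $k$ so large that $2\ell<\delta$.

We start with the components $G$ of $K_\delta\setminus K$ with $|G|\ge2\ell$. Since $(\alpha-1)/p<\alpha/\beta$, we can fix $t>0$ in Lemma 3.2 such that $0<q<\alpha/\beta$. Then $e<d_*$. By (8), $A=\bar h\bar s^q$, so $A^{1-e}=\bar h\ell^{-e}$. Using (6) with $r=2^n\ell$,
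$$\sum_{|G|\ge2\ell}\bar h\,(|G|/\ell)^e\le\frac{C\mu(K_\delta)}M\sum_{n\ge0}2^{n(e-d_*)}.$$
Hence
$$\sum_{|G|\ge2\ell}|D^au|(G)\le\mu(K_\delta\setminus K)+|K_\delta|+\frac{C\mu(K_\delta)}M.\tag{9}$$

The rest of $K_\delta$ lies in $U=K_{2\ell}$. A maximal subset of $K$ with mutual distances at least $2\ell$ has $N\le\mu(K_\delta)/(M\bar h)$ points. Thus $|U|\le8N\ell$, and $U$ has at most $2N$ components.

Set $\varepsilon=M^{-1/2}$ and $\nu=|Du|+\mu$. Going from left to right, cut each component of $U$ into open intervals $Q$, each as long as possible subject to $|Q|\le\varepsilon\ell$ and $\nu(Q)\le\bar h$. Each $Q=(x,y)$ either ends a component, or has length $\varepsilon\ell$, or satisfies $\nu((x,y])\ge\bar h$. So there are at most $10N/\varepsilon+\nu(U)/\bar h$ of them.

Lemma 2.5 with $s=\bar s/\varepsilon$ and $H=\bar h$, together with (8), gives
$$\int_Q(|u'|-s)_+\,dx\le C\bar h(\varepsilon^\alpha+\varepsilon)^{1/\beta}\le C\bar hM^{-\kappa}.$$
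Since $s|U|\le8N\bar h/\varepsilon$, summing over $Q$ yields
$$|D^au|(U)\le CM^{-1/2}\mu(K_\delta)+CM^{-\kappa}\nu(K_\delta).\tag{10}$$

We add (9) and (10) and use (4), obtaining $\int_K\rho^a\,d\mu\le CM^{-\kappa}\mu(K)$. By inner regularity, $\rho^a\le CM^{-\kappa}$ a.e. on $\{\underline\Theta>M\}$. Letting $M\ge1$ range over the rationals proves (iii), which is trivial where $\underline\Theta\le1$. ∎

**Remark 4.2.** For $d\in(0,1)$, let $\chi_d$ be the Cantor function of the self-similar set with two pieces of ratio $2^{-1/d}$. The lower and upper densities of $D\chi_{d_*}$ lie between two positive constants on its support. Apply Theorem 4.1 to $g=t\chi_{d_*}$. For small $t>0$ we get $\rho^a=1$ a.e. For large $t$ we get $0<\rho^a\le Ct^{-\kappa}<1$ a.e. So dimension alone does not determine the outcome at $d_*$, and proper mixtures occur.

### 4.2 Do the limits always exist?

Let $\mathcal M$ be the set of continuous non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It is complete for the uniform distance.

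**Theorem 4.3.** *Let Assumption 2.1 hold with $1/\alpha+1/\beta>1$, and let $\gamma=p>1$. For every $g$ in a residual subset of $\mathcal M$ there are sequences $\lambda_k,\tilde\lambda_k\to\infty$ such that any corresponding minimizers $u_k,\tilde u_k$ satisfy*
$$D^au_k\overset*\rightharpoonup Dg,\qquad D^j\tilde u_k\overset*\rightharpoonup Dg.$$

*Proof.* *A uniform bound at fixed $\lambda$.* Let $g\in\mathcal M$ and let $u$ be a minimizer. Then $u\ne g$, $\Lambda=p\lambda$, $|w|\le1$ and $|Du|(I)\le1$. Suppose $1-|\sigma(x)|\le\tau$ at some point, with $\tau>0$ so small that $s:=\frac12(c_0/(2\tau))^{1/\alpha}\ge1$.

On $Q=B_{\tau/\Lambda}(x)$ we have $1-|\sigma|\le2\tau$. Hence $Q$ does not reach $\partial I$, and $|u'|\ge2s$ a.e. in $Q$ by (1). Lemma 2.5 with $H=2$ gives $(2s\tau/\Lambda)^\beta\le C\tau$, that is,
$$\tau^{1/\alpha+1/\beta-1}\ge c/\Lambda.$$
So $1-|\sigma|$ has a positive lower bound independent of $g$ and $u$. By Lemma 2.3, $D^cu=0$, $\|u'\|_\infty$ is uniformly bounded, and the jump heights are uniformly bounded below. The number of jumps is therefore uniformly bounded too.

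*Stability.* Keep $\lambda$ fixed. Let $g_n\to g$ in $\mathcal M$, with minimizers $u_n$. Along a subsequence $u_n\to u$ in $L^p$, and $u$ is a minimizer for $g$ by lower semicontinuity. We may also assume that $u_n'$ converges weakly\* in $L^\infty$ and that $D^ju_n$ converges to a finite sum of Dirac masses. The limit of $u_n'$ is then $u'$, so $\int_Iu_n'\to\int_Iu'$.

*Category.* For $i\in\{0,1\}$ and $n\ge1$, let $\mathcal O^i_n$ be the set of $g\in\mathcal M$ such that, for some $\lambda>n$, every minimizer satisfies $|\int_Iu'-i|<1/n$. By the previous step these sets are open.

By Theorem 3.8, $\mathcal O^1_n$ contains all piecewise affine elements of $\mathcal M$. Likewise, $\mathcal O^0_n$ contains all elements made of finitely many affine copies of $\chi_d$, for a fixed $d<d_*$. Both families are dense, so $\bigcap_n(\mathcal O^0_n\cap\mathcal O^1_n)$ is residual.

For $g$ in this intersection and each $i\in\{0,1\}$, there is a divergent sequence of parameters along which $\int_Iu'\to i$ for any choice of minimizers. Every regularizing subsequence then has $\int\rho^a\,d\mu=i$. Since $\mu(I)=1$, this means $\rho^a=i$ a.e. As $\rho^c=0$, the theorem follows. ∎
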